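# Counting Partitions by Parallel Planes, One Point at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of Anthony's theorem that $k$ parallel hyperplanes can partition $N$ points of $\mathbb{R}^n$ in at most $\sum_{r=0}^{n+k-1}\binom{Nk-1}{r}$ ways. Each point in turn is either placed on the plane below it or discarded, and this encodes a partition by at most $n+k-1$ incidences between points and planes. No result on the regions of a hyperplane arrangement is needed. The encoding also gives a refined bound which, for fixed $k$ and $n$, is shown to be asymptotically exact as $N\to\infty$.

## 1 Introduction

Any $k$ distinct parallel hyperplanes cut $\mathbb{R}^n$ into $k+1$ open slabs, the outer two being half-spaces. If the planes avoid a finite set $X$, then they partition it, two points belonging to the same block when they lie in the same slab. (The blocks are unlabelled, and empty slabs are ignored. Allowing planes to coincide would give no further partitions, since they could be moved slightly apart.) For positive integers $N,k,n$, let $P(N,k,n)$ be the largest number of such partitions that a set of $N$ points in $\mathbb{R}^n$ can have. This quantity is of interest in pattern classification, where it governs the capacity of multilevel threshold functions [11].

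Anthony [2] bounded $P(N,k,n)$ by an expression that counts the subsets of size at most $n+k-1$ of a set of size $Nk-1$. He derived it from a classical theorem on hyperplane arrangements. The form of the bound suggests a more direct course, which is to assign a different such subset to each partition. Section 3 does this, and contains the whole proof of the theorem. Section 4 is a supplement, in which the same assignment leads to the asymptotic value of $P(N,k,n)$ for fixed $k$ and $n$.

## 2 Previous work

Olafsson and Abu-Mostafa [11] bounded $P(N,k,n)$ by counting the orders in which the points can project onto a line, and then the ways of cutting each order. Anthony [2, Theorem 4.1] improved on their bound as follows. (He also refuted an improvement proposed by Ngom *et al.* [10].)

**Theorem 2.1 (Anthony)** *For all positive integers $N$, $k$ and $n$,*

$$P(N,k,n)\le \sum_{r=0}^{n+k-1}\binom{Nk-1}{r}.$$

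His proof views the equations $w^Tx_i=\theta_j$ as $Nk$ hyperplanes in the space of parameters $(w,\theta_1,\dots,\theta_k)$, and shows that the partition is constant on each region of this arrangement. It then quotes the theorem of Schläfli [12] and Cover [4] that $M$ hyperplanes through the origin of $\mathbb{R}^D$ create at most $2\sum_{r=0}^{D-1}\binom{M-1}{r}$ regions. Finally, it removes the factor $2$ by pairing opposite regions. The counting is thus done by the quoted theorem, whose usual proof derives and solves a recurrence in $M$ and $D$.

The argument below retains Anthony's observation that the position of a point relative to the planes is described by linear conditions on the parameters. Its closest relative is the algorithm of Blass and Sagan [3] for acyclic orientations of graphs, which Fu *et al.* [6] extended, through oriented matroids, to a bijection between the regions of an arrangement and its sets with no broken circuit. In effect, their algorithm takes inequalities one at a time and either turns each into an equation or drops it. The rule used here is a version of theirs for slabs, and that idea is not claimed as new. For the present purpose it can be applied straight to the partitions and justified in a few lines, without regions or matroids. Changing a whole family one coordinate at a time, while keeping its members distinct, is also the method of Alon [1] and Frankl [5] for the Sauer–Shelah lemma.

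## 3 A direct proof of the upper bound

Informally, each point in turn is required to lie on the plane just below it, if that is consistent with the other requirements, and is forgotten if it is not.

**Proof of Theorem 2.1:** Let the points be $x_1,\dots,x_N$. Write the planes as $w^Tx=\theta_j$ for $1\le j\le k$, and put $\theta_0=-\infty$ and $\theta_{k+1}=+\infty$. Every partition to be counted has a realization in which

$$\theta_1<\dots<\theta_k\quad\text{and}\quad w^Tx_N<\theta_k, \tag{1}$$

since if $x_N$ is above all the planes we may change all signs and number the planes in reverse. Choose one such realization for each partition, and make a list whose $i$th entry is the condition

$$\theta_j<w^Tx_i<\theta_{j+1} \tag{2}$$

naming the slab $j\in\{0,\dots,k\}$ that contains $x_i$. Now regard $w_1,\dots,w_n,\theta_1,\dots,\theta_k$ as real unknowns, and call a list *solvable* if its entries and (1) have a common solution ($w=0$ being allowed). There is one list for each partition, and these lists are solvable and distinct. For $i=1,\dots,N$ in turn, apply the following rule to every list.

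> *Replace the $i$th entry (2) by the equation $w^Tx_i=\theta_j$, if $j\ge1$ and the resulting list is solvable. Otherwise, replace it by a blank.*

The lists plainly remain solvable. To see that they remain distinct, it is enough to consider two lists which, just before step $i$, differ only in their $i$th entries. Suppose these name slabs $j<l$. A solution of the first list has $w^Tx_i<\theta_l$, and a solution of the second has $w^Tx_i>\theta_l$. Along the segment joining these solutions, (1) and all the shared entries hold, and at some point $w^Tx_i=\theta_l$. So the second list receives the equation $w^Tx_i=\theta_l$, which the first does not.

At the end, each list consists of blanks and homogeneous linear equations in $n+k$ unknowns. These equations are linearly independent: just before one was entered, the list had a solution, which satisfied all the earlier equations but, by (2), not the new one. By (1), they have a non-zero common solution, so there are at most $n+k-1$ of them. By (1) again, $w^Tx_N=\theta_k$ is not among them. Distinct partitions have therefore been assigned distinct sets of at most $n+k-1$ of the other $Nk-1$ equations $w^Tx_i=\theta_j$. $\square$

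For an illustration, take $k=2$ and the points $A=(0,0)$, $B=(0,1)$, $C=(1,0)$, $D=(1,1)$, in that order. Three partitions of these points are considered in [2]. Realized with $A$ in the top slab and $D$ in the bottom slab, they are encoded as follows.

| Partition | On plane 2 | On plane 1 |
|---|---|---|
| $\{A\},\{B\},\{C,D\}$ | $A$ | $B$ |
| $\{A\},\{C\},\{B,D\}$ | $A$ | $C$ |
| $\{A\},\{B,C\},\{D\}$ | $A$ | $B,C$ |

## 4 A refinement of the upper bound

Better bounds follow on asking which sets of equations can occur. Throughout this section, $d=n+k-1$.

A final list has at most one equation for each point. There are $k^r\binom Nr$ sets of $r$ equations with this property, and a proportion $r/(Nk)$ of them contain the excluded equation. So the proof just given has established the following.

**Theorem 4.1** *For all positive integers $N$, $k$ and $n$,*

$$P(N,k,n)\le\sum_{r=0}^{d}\Bigl(1-\frac{r}{Nk}\Bigr)k^r\binom Nr .$$

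Replacing $k^r\binom Nr$ by $\binom{Nk}{r}$, which is at least as large, gives back Theorem 2.1. (Sums of the terms $k^r\binom Nr$ are familiar from the many-valued Sauer lemma of Haussler and Long [7].)

For large $N$, what matters is the number of lists with exactly $d$ equations. Define a *grouping* of a set to be a choice of $d$ of its points, divided into $k$ non-empty unlabelled groups. A set of $N$ points has $s(d,k)\binom Nd$ groupings, where $s(d,k)$ is the Stirling number of the second kind. Parallel planes through such groups of points were used by Hubard and Soberón [8] in work on bisecting measures.

**Theorem 4.2** *For all positive integers $N$, $k$ and $n$,*

$$P(N,k,n)\le s(d,k)\binom Nd+\sum_{r=0}^{d-1}k^r\binom Nr .$$

**Proof:** Repeat the construction of Section 3 with (1) replaced by

$$\theta_1<\dots<\theta_k\quad\text{and}\quad w_n>0. \tag{3}$$

Any realization can be made to satisfy (3) by perturbing $w$ slightly and reversing if necessary. Like (1), condition (3) defines a convex set not containing the origin. So, as before, the final lists are distinct and solvable, and each has at most $d$ equations, these being independent. The sum in the statement accounts for the lists with fewer than $d$ equations.

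If a list has $d$ equations, then their solutions form a line. By (3), exactly one solution has $w_n=1$, and its thresholds $\theta_j$ are strictly increasing. Every $\theta_j$ occurs in some equation, since otherwise it could be varied freely. Collecting the points according to the plane on which they are placed therefore gives a grouping. Renumbering the groups merely permutes the thresholds in the solution, so only one numbering makes them increase. Hence the grouping determines the list. $\square$

The leading term cannot be improved. The proof of this uses the standard device of identifying a region by its lowest vertex (see [9, Section 6.1]), together with a few extra points that reveal the order of the blocks.

**Theorem 4.3** *For fixed positive integers $k$ and $n$, as $N\to\infty$,*

$$P(N,k,n)=(1+o(1))\,\frac{s(d,k)}{d!}\,N^{d}.$$

**Proof:** By Theorem 4.2, only the lower bound is needed. Set $w_n=1$, so that the planes are described by a vector $(w_1,\dots,w_{n-1},\theta_1,\dots,\theta_k)\in\mathbb{R}^d$.

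Let $Z$ consist of $M$ independent standard normal points of $\mathbb{R}^n$. Fix a grouping of their indices, number its groups, and choose a point $b_j$ in group $j$. The $d$ equations $w^Tz=\theta_j$, for $z$ in group $j$, say that $\theta_j=w^Tb_j$ and that $w$ is orthogonal to the $n-1$ differences $z-b_j$ with $z\neq b_j$. These differences and the $b_j$ have a joint density. So, almost surely, the differences determine $w$ uniquely, the $\theta_j$ are distinct and irrational, and the planes contain no other point of $Z$. Renumber the groups so that the $\theta_j$ increase, and call the resulting vector a *vertex*. Different groupings give different vertices.

For a positive integer $m$, let $Y$ be the set of points $(0,\dots,0,a/m)$, where $a$ is an integer with $|a|\le m^2$. At such a point $y$ we have $w^Ty=a/m$, so the planes of every vertex avoid $Y$. Call a vertex *good* if each of its $k+1$ slabs meets $Y$. This holds whenever its thresholds lie in $(-m,m)$ and are more than $1/m$ apart. The distribution of the thresholds depends only on the group sizes, and not on $M$. So, given $\varepsilon>0$, we can fix $m$, independently of $M$, such that each grouping gives a good vertex with probability at least $1-\varepsilon$. For large $N$, take $M=N-|Y|$. By averaging, $Z$ can be chosen so that the almost sure properties above hold, $X=Y\cup Z$ has $N$ points, and there are at least

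$$(1-\varepsilon)\,s(d,k)\binom{N-|Y|}{d}$$

good vertices. It now suffices to obtain a different partition of $X$ from each.

Choose a linear function $h$ on $\mathbb{R}^d$ taking distinct values at the vertices. For a good vertex $v$, let $g_1,\dots,g_d$ be the affine functions $w^Tz-\theta_j$ that define it. Since $v$ is their only common zero, they form a system of affine coordinates on $\mathbb{R}^d$, and

$$h=h(v)+c_1g_1+\dots+c_dg_d$$

for some constants $c_r$. Move $v$ to a nearby vector $v'$ with $g_r(v')\ne0$ and $c_rg_r(v')\ge0$ for all $r$. Make the move so small that the planes keep their order and no non-zero quantity $w^Tx-\theta_j$, with $x\in X$, vanishes or changes sign. Then $v'$ partitions $X$ into $k+1$ blocks, each meeting $Y$.

Suppose that $u$ and $v$ are good vertices for which $u'$ and $v'$ give the same partition. The order of the blocks can be read from the last coordinates of their points in $Y$, so each point of $X$ has the same slab number under $u'$ as under $v'$. Thus $g_r(u')$ has the sign of $g_r(v')$, and $g_r(u)$ either has this sign or is zero. Hence $c_rg_r(u)\ge0$ for all $r$, and so $h(u)\ge h(v)$. By symmetry $h(u)=h(v)$, and therefore $u=v$. $\square$

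## 5 Discussion and conclusions

Anthony's bound has been proved for all $N$, $k$ and $n$, with no assumption on the position of the points, by a single injection. The proof rests on two facts: a linear function that changes sign along a segment vanishes on it, and independent homogeneous equations with a non-zero solution are fewer than their unknowns. The first of these also underlies Schläfli's theorem. Here, however, there are no regions to count, no recurrence to solve and no factor of two to remove. The term $\binom{Nk-1}{r}$ simply counts the choices of $r$ incidences between a point and a plane, one incidence having been ruled out by the choice of direction. In particular, the classical upper bound for one hyperplane is obtained as the case $k=1$, rather than assumed.

The encoding also shows where Theorem 2.1 is wasteful. For fixed $k$ and $n$, the bounds discussed in [2] place $P(N,k,n)$ asymptotically between $N^d/d!$ and $k^dN^d/d!$, where $d=n+k-1$. The factor $k^d$ counts all assignments of $d$ points to $k$ planes. In the proof of Theorem 4.2, every plane must be used and the order of the planes is forced. This leaves the factor $s(d,k)$, which Theorem 4.3 shows to be correct.
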